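# Universality of transductive conformal predictors without invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive conformal predictors are known to be universal among the valid confidence predictors that ignore the order of the training sequence. This paper removes that restriction. If regions are measured by an atomless measure, such as volume, then every predictor valid under exchangeability is matched by a single deterministic transductive conformal predictor, even if it uses the order of the data or random numbers. For all data and all attainable significance levels, the conformal region is no larger than the original region is on average over the orderings and random numbers. Nothing is lost in level or in size, whereas majority voting can double each. For finite label spaces and distinct objects, the cost at a given level is that the average size is rounded up to an integer. For fixed numbers of labels and test objects, the worst-case cost in expected size has the exact order of the smallest possible conformal p-value.

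## 1 Introduction

A confidence predictor outputs regions that contain the unknown labels with a prescribed probability. It is called invariant if its output does not depend on the order of the training sequence. Many common predictors are not invariant. An inductive (split) conformal predictor, for example, fits a rule to the first part of the training sequence and calibrates it on the rest.

Vovk [14] introduced transductive conformal predictors (TCPs), which predict several labels jointly, and showed that they are universal ([14], Theorem 3): for every invariant valid predictor there is a TCP whose regions are contained in that predictor's regions. The theorem does not apply to predictors that split the data, including those in Appendix A of the same paper. It therefore leaves open whether the order of the data, or randomization, can give an efficiency that no TCP has.

Our aim is to show that, in terms of volume, they cannot. Without invariance, inclusion of regions is impossible, but their sizes can be matched with no loss, for all data and all attainable levels at once (Theorem 1). For invariant predictors the construction gives inclusion, so the earlier theorem is a special case.

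Section 2 fixes the definitions. Section 3 shows how to eliminate randomization while keeping integrals over every axis-parallel line, and Section 4 deduces the main theorem. Section 5 treats finite label spaces, and Section 6 gives lower bounds. Earlier work is discussed in Section 7, and Section 8 lists what remains open. Appendix A shows that the obvious approach, choosing a good ordering of each training sequence, fails.

## 2 Transductive Confidence Predictors

The object space $\mathbf X$ and label space $\mathbf Y$ are standard Borel, $\mathbf Z:=\mathbf X\times\mathbf Y$, and $[n]:=\{1,\dots,n\}$. A TCP can be specified separately for each trial of the online protocol, so we consider one trial, with $l\ge0$ training observations and $k\ge1$ test objects. Set
$$N:=l+k,\qquad M:=N!/l!.$$
Let $\mathcal S$ be the set of the $M$ ordered $k$-tuples of distinct elements of $[N]$. For $z\in\mathbf Z^N$ and $S\in\mathcal S$, the sequence $z_S$ lists the entries indexed by $S$, and $z_{-S}$ lists the others in their original order.

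A *query* $q$ consists of a training sequence in $\mathbf Z^l$ and test objects in $\mathbf X^k$. Attaching labels $\upsilon\in\mathbf Y^k$ to the test objects gives a sequence $(q,\upsilon)\in\mathbf Z^N$. A function of $q$ or of $(q,\upsilon)$ is *invariant* if reordering the training sequence does not change it.

The *TCP* determined by an invariant measurable $A:\mathbf Z^N\to\mathbb R$ outputs, at significance level $\epsilon$, the region $\{\upsilon\mid p_A(q,\upsilon)>\epsilon\}$, where
$$p_A(z):=\frac1M\bigl|\{S\in\mathcal S\mid A(z_{-S},z_S)\ge A(z)\}\bigr|.$$
The *smoothed TCP* counts the cases of equality with a weight $\theta$ uniform on $[0,1]$. TCPs are unsmoothed, and so deterministic, unless we say otherwise. A level $\epsilon\in(0,1)$ is *attainable* if $M\epsilon$ is an integer.

A *confidence predictor* $\Gamma$ outputs regions $\Gamma^\epsilon(q,\theta)\subseteq\mathbf Y^k$ that shrink as $\epsilon\in(0,1)$ grows. Here $\theta$ is uniform on $[0,1]$ and independent of the data, and the relation $\upsilon\in\Gamma^\epsilon(q,\theta)$ is measurable for each $\epsilon$. The predictor errs if its region misses the true labels. It is *valid* if, at every level $\epsilon$, it errs with probability at most $\epsilon$ under every exchangeable distribution on $\mathbf Z^N$.

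Let $\omega$ consist of $\theta$ and an independent uniformly random permutation of the training sequence. Write $\Gamma^\epsilon_\omega(q)$ for the region obtained after this shuffle, and set
$$c^\epsilon(q,\upsilon):=\mathbb P_\omega\bigl(\upsilon\in\Gamma^\epsilon_\omega(q)\bigr).$$
This function is invariant and measurable. Validity under the uniform distribution on the orderings of $z$ gives
$$\sum_{S\in\mathcal S}c^\epsilon(z_{-S},z_S)\ge M-M\epsilon\qquad\text{for every }z\in\mathbf Z^N.\tag{1}$$

**Remark.** We read Theorem 3 of [14] as assuming validity under exchangeability at each trial, as do later statements of universality ([17], Proposition 2.9; [13], Theorem 3). An error bound for IID data alone is not enough even for invariant predictors [15]. For binary labels and $k=1$, excluding 1 after $l\ge1$ zeros has IID error probability at most $l^l/(l+1)^{l+1}<1/M$, and a TCP excludes nothing at levels below $1/M$.

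## 3 Eliminating Randomization

We start with a measurable form of a standard fact of linear programming.

**Lemma 1.** *Let an $m\times n$ matrix $B$, a vector $\beta$, and a set $J\subseteq[n]$ depend measurably on a parameter. Suppose $Bv=\beta$ always has a solution $v\ge0$ supported in $J$. Then it has such a solution with at most $m$ nonzero entries that depends measurably on the parameter.*

*Proof.* A nonnegative solution of minimal support uses linearly independent columns, since otherwise we could move along a linear dependence until an entry vanishes. For a fixed set of columns, independence means that the Gram determinant is nonzero, and the only candidate solution is then a rational function of $B$ and $\beta$. In a fixed enumeration, take the first independent set of columns that lies in $J$ and whose candidate is a nonnegative solution. □

Let $T$ be a measurable space and $\mathcal R$ a finite set. A *kernel* $\lambda$ measurably assigns a probability distribution $\lambda(\cdot\mid t,y)$ on $\mathcal R$ to each $(t,y)\in T\times[0,1)^d$. Let $F(\lambda)$ be the set of points at which this distribution is not a point mass.

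For nonempty $I\subseteq[d]$, an *$I$-flat* is obtained by fixing $t$ and the coordinates of $y$ outside $I$. It carries $|I|$-dimensional Lebesgue measure. A *line* is a flat with $|I|=1$.

Fix bounded measurable functions $g_1,\dots,g_m$ of $(t,y,r)$. We say that $\lambda'$ *refines* $\lambda$ if:

- at every point, the support of $\lambda'$ is contained in that of $\lambda$;
- for each $i$, the functions $\sum_rg_i\lambda'$ and $\sum_rg_i\lambda$ have the same integral over every line.

Refinement is transitive. If $\lambda'$ refines $\lambda$, then $\lambda'=\lambda$ outside $F(\lambda)$, so $F(\lambda')\subseteq F(\lambda)$.

**Lemma 2.** *Every kernel $\lambda$ has a refinement $\lambda'$ such that $F(\lambda')$ is null in every $[d]$-flat.*

*Proof.* Put $\lambda_0:=\lambda$. To obtain $\lambda_n$ from $\lambda_{n-1}$, partition $[0,1)^d$ into the grids
$$u+\{0,1/n,\dots,(n-1)/n\}^d,\qquad u\in[0,1/n)^d.$$
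For each $t$ and each grid, consider nonnegative unknowns $\lambda_n(r\mid t,y)$ that vanish wherever $\lambda_{n-1}$ does. Require that they sum to 1 at each of the $n^d$ points. Require also that, along each of the $dn^{d-1}$ axis-parallel rows of the grid and for each $i$, the sum of $\sum_rg_i\lambda_n$ equals that of $\sum_rg_i\lambda_{n-1}$.

The kernel $\lambda_{n-1}$ solves this system. Lemma 1 gives a measurable solution with at most $n^d+mdn^{d-1}$ nonzero entries. Each point needs one nonzero entry and each point of $F(\lambda_n)$ needs two, so at most $mdn^{d-1}$ points of the grid lie in $F(\lambda_n)$. Integrating over $u$ shows that $F(\lambda_n)$ has measure at most $md/n$ for every $t$. Integrating the row equations over one coordinate of $u$ shows that $\lambda_n$ refines $\lambda_{n-1}$.

The set $H_0:=\bigcap_nF(\lambda_n)$ is thus null for every $t$. Outside it, $\lambda_n$ is eventually a constant point mass. Let $H_{s+1}$ be the union of $H_s$ and all lines that meet $H_s$ in positive measure. By Fubini's theorem, each $H_s$ is measurable and null for every $t$, and hence so is $H:=\bigcup_sH_s$. Every line either lies in $H$ or meets it in a null set.

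Define $\lambda':=\lambda$ on $H$ and $\lambda':=\lim_n\lambda_n$ elsewhere. On lines contained in $H$ nothing has changed. On all other lines the integrals are preserved by bounded convergence. Finally, $F(\lambda')\subseteq H$. □

An exchangeable distribution can be concentrated on a null set of queries, so we cannot afford any exceptional set. The next lemma removes it.

**Lemma 3.** *Let $g_1,g_2,\dots$ be measurable functions of $(t,y,r)$ with values in $[0,\infty)$, only finitely many of which are nonzero at each point. For every kernel $\lambda$ there is a measurable map $r^*:T\times[0,1)^d\to\mathcal R$ such that $\lambda(r^*(t,y)\mid t,y)>0$ everywhere and*
$$\int_\Phi g_i\bigl(t,y,r^*(t,y)\bigr)=\int_\Phi\sum_{r}g_i(t,y,r)\,\lambda(r\mid t,y)\tag{2}$$
*for every $i$ and every flat $\Phi$.*

*Proof.* By Tonelli's theorem it suffices to treat lines. Suppose first that there are finitely many $g_i$, all bounded.

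Go through the nonempty sets $I\subseteq[d]$ in order of non-increasing size. At step $I$ we refine the current kernel so that its set $F$ becomes null in every $I$-flat. Later steps preserve this property, since $F$ only shrinks.

Let $H$ be the union of the $I$-flats in which the current $F$ has positive measure; it is measurable by Fubini's theorem. Apply Lemma 2 to the coordinates in $I$, treating the other coordinates as part of the parameter. Use the resulting kernel on $H$ and keep the current kernel elsewhere. The new $F$ is null in every $I$-flat. To check that we have a refinement, consider a line $\ell$ in direction $j$.

- If $j\in I$, then $\ell$ lies inside $H$ or outside $H$. Its integrals are preserved in both cases.
- If $j\notin I$, the $I$-flats through the points of $\ell$ partition an $(I\cup\{j\})$-flat. By an earlier step, the current $F$ is null in that flat. By Fubini's theorem, $\ell\cap H$ is null in $\ell$, so the integrals are again preserved.

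After the last step $F$ is null in every line. Let $r^*$ be the first element of the support of the final kernel. Then (2) holds.

In the general case, let $C_m$ be the set of $(t,y)$ for which $m$ is the least positive integer such that, for all $r$, every $g_i$ is at most $m$ and $g_i=0$ for $i>m$. These sets form a measurable partition. Apply the first case to $g_1\mathbf 1_{C_m},\dots,g_m\mathbf 1_{C_m}$, use the resulting map on $C_m$, and sum over $m$. □

## 4 Universality

Let $\mu$ be an atomless $\sigma$-finite measure on $\mathbf Y$. Let $w_1,w_2,\dots:\mathbf Z^N\to[0,\infty)$ be invariant measurable *weights*, only finitely many of which are nonzero at each point. They define *sizes* of a region $E\subseteq\mathbf Y^k$:
$$V_i(q,E):=\int_Ew_i(q,\upsilon)\,\mu^k(d\upsilon).$$
The basic example is volume, where $\mathbf Y=\mathbb R$, $\mu$ is Lebesgue measure, and $w_1=1$. One may add the indicators of the cells of an arbitrarily fine countable partition of $\mathbf Y^k$, and then regions are compared inside every cell.

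**Theorem 1.** *For every valid confidence predictor $\Gamma$, and any $\mu$ and weights as above, there is a TCP $\Gamma'$ with the following properties at every query $q$.*

*(a) For all $i$ and all attainable $\epsilon$,*
$$V_i\bigl(q,\Gamma'^\epsilon(q)\bigr)\le\mathbb E_\omega V_i\bigl(q,\Gamma^\epsilon_\omega(q)\bigr).\tag{3}$$

*(b) For all attainable $\epsilon$, every $\upsilon\in\Gamma'^\epsilon(q)$ has $c^\epsilon(q,\upsilon)>0$.*

*(c) If $\Gamma$ is deterministic and invariant, then $\Gamma'^\epsilon(q)\subseteq\Gamma^\epsilon(q)$ for all $\epsilon\in(0,1)$.*

The measure $\mu=0$ is allowed, so (c) contains Theorem 3 of [14] for every Borel label space.

*Proof.* We represent $\Gamma$ by a random ranking of $\mathcal S$, remove the randomness by Lemma 3, and use the ranks as scores.

If $\mu\ne0$, replace it by an equivalent probability measure and absorb the density into the weights. Any two atomless probability measures on standard Borel spaces are related by a Borel isomorphism ([9], Theorem 17.41). We may therefore assume that $\mathbf Y=[0,1)$ and $\mu$ is Lebesgue measure.

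*Step 1: a doubly stochastic matrix.* Set
$$p(q,\upsilon,\theta):=\inf\{\epsilon\mid\upsilon\notin\Gamma^\epsilon(q,\theta)\},\qquad\inf\emptyset:=1.$$
The infimum can be taken over rational $\epsilon$, so $p$ is measurable. The labels $\upsilon$ are covered at all levels below $p$ and excluded at all levels above $p$.

Fix $z\in\mathbf Z^N$. Draw $S$ uniformly from $\mathcal S$, shuffle the training part of $(z_{-S},z_S)$, and draw $\theta$. Let $P$ be the resulting value of $p$, and $G$ its distribution function. We have generated a uniformly random ordering of $z$, so validity gives $G(\epsilon)\le\epsilon'$ whenever $\epsilon<\epsilon'<1$. Hence $G(\epsilon)\le\epsilon$ on $[0,1]$.

With an independent $\tau$ uniform on $[0,1]$, the variable
$$U:=G(P-)+\tau\bigl(G(P)-G(P-)\bigr)$$
is uniform on $[0,1]$, and $U\le G(P)\le P$. Define
$$D_z(S,j):=\mathbb P\bigl(\lceil MU\rceil=j\mid S\bigr),\qquad S\in\mathcal S,\ j\in[M].$$
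This matrix is measurable in $z$ by Fubini's theorem. It is doubly stochastic, because $S$ and $\lceil MU\rceil$ are both uniform on $M$ values. For attainable $\epsilon$, the inequality $\lceil MU\rceil>M\epsilon$ implies $P\ge U>\epsilon$. Therefore
$$\sum_{j>M\epsilon}D_z(S,j)\le c^\epsilon(z_{-S},z_S).\tag{4}$$

If $\Gamma$ is deterministic and invariant, $P$ is a function of $S$. Then $MG$ takes integer values, so $\lceil MU\rceil\le MG(P)\le MP$. In this case
$$D_z(S,j)>0\ \Longrightarrow\ j\le M\,p(z_{-S},z_S).\tag{5}$$

*Step 2: a deterministic ranking.* Let $\mathcal R$ be the set of bijections $r:\mathcal S\to[M]$. By the Birkhoff–von Neumann theorem [11], a doubly stochastic matrix is a convex combination of permutation matrices. With Lemma 1, this gives a kernel $\lambda$ such that
$$\sum_{r:\,r(S)=j}\lambda(r\mid z)=D_z(S,j).$$
Order $\mathbf Z$ by a Borel injection into $\mathbb R$, and call $z$ *sorted* if $z_1\le\dots\le z_N$. Apply Lemma 3 with $T=\mathbf X^N$, $d=N$, and the functions
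$$g_{i,S,j}(z,r):=w_i(z_{-S},z_S)\,\mathbf 1\{z\text{ is sorted}\}\,\mathbf 1\{r(S)>j\}.\tag{6}$$
Denote the resulting ranking by $r_z$. (If $\mu=0$, let $r_z$ be the first element of the support of $\lambda(\cdot\mid z)$.) In either case $D_z(S,r_z(S))>0$ for all $z$ and $S$.

*Step 3: the TCP.* For $u\in\mathbf Z^N$ with sorted rearrangement $z$, put
$$\rho(u):=\max\{r_z(S)\mid z_S=(u_{l+1},\dots,u_N)\}.$$
The function $\rho$ is invariant and measurable. Let $\Gamma'$ be the TCP determined by $A:=-\rho$. Since $\rho(z_{-S},z_S)\ge r_z(S)$ and $r_z$ is a bijection,
$$\bigl|\{S\mid\rho(z_{-S},z_S)\le j\}\bigr|\le j,\qquad j=0,\dots,M.\tag{7}$$
The sequences $u$ and $z$ have the same multiset of $M$ scores, so $p_A(u)\le\rho(u)/M$.

If $S$ attains the maximum defining $\rho(u)$, then $D_z(S,\rho(u))>0$, and $(z_{-S},z_S)$ differs from $u$ only in the order of the training sequence. Now (b) follows from (4), and (c) follows from (5).

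*Step 4: sizes.* Part (a) is trivial for $\mu=0$. Otherwise fix $q$ and an attainable $\epsilon=j/M$. Let $z^{S,\upsilon}$ have the test objects, labelled by $\upsilon$, in the positions $S$, and the sorted training sequence in the other positions. As $\upsilon$ varies, $z^{S,\upsilon}$ runs through a flat.

For almost all $\upsilon$, its entries differ from each other and from the training labels. Then exactly one $S$ makes $z^{S,\upsilon}$ sorted, and $\rho(q,\upsilon)=r_{z^{S,\upsilon}}(S)$ for this $S$. Using $p_A\le\rho/M$, then (2), and then (4), we obtain
$$\begin{aligned}
V_i\bigl(q,\Gamma'^\epsilon(q)\bigr)&\le\sum_S\int g_{i,S,j}\bigl(z^{S,\upsilon},r_{z^{S,\upsilon}}\bigr)\,d\upsilon\\
&=\sum_S\int w_i(q,\upsilon)\,\mathbf 1\{z^{S,\upsilon}\text{ is sorted}\}\sum_{j'>j}D_{z^{S,\upsilon}}(S,j')\,d\upsilon\\
&\le\int w_i(q,\upsilon)\,c^\epsilon(q,\upsilon)\,d\upsilon.
\end{aligned}$$
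By Tonelli's theorem, the last integral is the right-hand side of (3). □

**Corollary 1.** *The TCP of Theorem 1 satisfies*
$$\mathbb E\,\phi\bigl(V_i(q,\Gamma'^\epsilon(q))\bigr)\le\mathbb E\,\phi\bigl(V_i(q,\Gamma^\epsilon(q,\theta))\bigr)$$
*simultaneously for all exchangeable distributions, all attainable $\epsilon$, all $i$, and all convex non-decreasing $\phi:[0,\infty)\to[0,\infty)$, extended to $\infty$ by taking the limit.*

*Proof.* Apply Jensen's inequality to (3) and take expectations. Shuffling the training sequence does not change an exchangeable distribution. □

In the online protocol, $\Gamma'$ is conservatively valid in the sense of [14], Corollary 1, whatever the dependence between the errors of $\Gamma$. Theorem 1 also applies to a predictor that picks one of several valid predictors at random with fixed probabilities. Thus any weighted average of the volumes of several TCPs is matched by a single TCP at the same level.

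Smoothing takes care of a level that is not attainable.

**Proposition 1.** *In the setting of Theorem 1, for any single $\epsilon\in(0,1)$ there is a smoothed TCP satisfying (3) for all $q$ and $i$, with the left-hand side averaged over the smoothing variable.*

*Proof.* Let $h(j):=\min(1,\max(0,j-M\epsilon))$. The vertices of the polytope
$$\Bigl\{v\in[0,1]^{\mathcal S}\ \Big|\ \sum_Sv_S=M-M\epsilon\Bigr\}$$
have at most one fractional coordinate, so they are the vectors $(h(r(S)))_S$ with $r\in\mathcal R$. By (1), the vector $(c^\epsilon(z_{-S},z_S))_S$ can be scaled down into this polytope. Lemma 1 then gives a kernel with
$$\sum_r\lambda(r\mid z)\,h(r(S))\le c^\epsilon(z_{-S},z_S).$$
Repeat Steps 2–4 with this kernel and with $h(r(S))$ in place of $\mathbf 1\{r(S)>j\}$ in (6). By (7), the smoothed p-value is at most $(\rho-1+\theta)/M$. It therefore exceeds $\epsilon$ with probability at most $h(\rho)$, which gives the first inequality in Step 4. □

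## 5 Finite Label Spaces

Now let $|\mathbf Y|=K$ with $2\le K<\infty$, and put $L:=K^k$. Call a query *simple* if its $N$ objects are distinct. Call an exchangeable distribution *regular* if its objects are almost surely distinct, as they are for IID data with an atomless distribution of objects.

Fix distinct objects $x_1<\dots<x_N$, in a Borel order on $\mathbf X$. A *labelling* $y\in\mathbf Y^N$ gives a sequence $z$. Each $S\in\mathcal S$ then gives the query $q(y,S)$ with training sequence $z_{-S}$ and test objects $x_S$. Join $y$ to $q(y,S)$ by an *edge* $(y,S)$. In this bipartite graph each labelling has $M$ neighbours. Each query has $L$ neighbours, one for each possible label sequence.

We use three facts about the graph.

- A function $\rho$ on the edges defines a TCP through $A:=-\rho$. The p-value of $(y,S)$ is the fraction of the edges at $y$ on which $\rho$ is at most $\rho(y,S)$. For sequences with repeated objects we set $A:=0$.
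- Under a regular distribution, given the multiset of observations, the realized edge is uniform among the $M$ edges at the true labelling.
- Each construction below chooses from a finite list of candidates, subject to finitely many conditions measurable in $x_1,\dots,x_N$. Taking the first suitable candidate makes $A$ measurable.

Our rounding tool is the argument of Beck and Fiala [2].

**Lemma 4.** *Let the coordinates of a vector $a\in[0,1]^n$ be partitioned into groups with integer sums. Let $B$ be a nonnegative matrix whose column sums are at most $\Delta>0$. There is $a'\in\{0,1\}^n$ with the same group sums, equal to $a$ wherever $a$ is an integer, such that $\|B(a'-a)\|_\infty\le2\Delta$.*

*Proof.* Suppose the current vector has $s>0$ fractional coordinates. At most $s/2$ groups contain one. Call a row heavy if its entries on these coordinates sum to more than $2\Delta$. There are fewer than $s/2$ heavy rows. Hence some nonzero change of the fractional coordinates preserves all group sums and all heavy rows. Move in that direction until another coordinate reaches 0 or 1, and repeat. A row's value is unchanged while it is heavy and changes by at most $2\Delta$ afterwards. □

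**Theorem 2.** *Let $\Gamma$ be valid and $\epsilon$ attainable.*

*(a) There is a TCP $\Gamma'$ with $|\Gamma'^\epsilon(q)|\le\bigl\lceil\mathbb E_\omega|\Gamma^\epsilon_\omega(q)|\bigr\rceil$ for every simple query.*

*(b) There is a TCP $\Gamma'$ with $\mathbb E|\Gamma'^\epsilon|\le\mathbb E|\Gamma^\epsilon|+2L/M$ under every regular distribution.*

*Proof.* Regard $c^\epsilon$ as a function on the edges. Its sum at a query $q$ is $\mathbb E_\omega|\Gamma^\epsilon_\omega(q)|$. By (1), we can scale it down at each labelling to obtain $a\le c^\epsilon$ whose sum at every labelling is the integer $M-M\epsilon$.

For (a), consider the $[0,1]$-valued functions on the edges with sum $M-M\epsilon$ at each labelling and sum at most $\lceil\mathbb E_\omega|\Gamma^\epsilon_\omega(q)|\rceil$ at each query $q$. They form a polytope containing $a$. The incidence matrix of a bipartite graph is totally unimodular [11], so this polytope contains an integer point $a'$.

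For (b), obtain $a'$ from Lemma 4, grouping the edges by their labelling. For each $y$ use one row, which sums over all edges at the $M$ queries adjacent to $y$. Each edge occurs in $L$ rows, so the value of each row increases by at most $2L$.

In both cases take $\rho:=a'$. Edges with $a'=0$ have p-value $\epsilon$ and are excluded. This gives (a) directly. It gives (b) after dividing the rows by $M$ and averaging over the multiset of observations. □

Several levels can be handled together, and so can criteria other than size. Let $f(E,\upsilon)\in[0,1]$ be the loss of a region $E$ when the true labels are $\upsilon$, and suppose it is non-decreasing in $E$. The loss $\mathbf 1\{|E|>1\}$ counts multiple predictions, the criterion used in [14]. At levels of 1 or more, a TCP outputs the empty region.

**Theorem 3.** *Let $\Gamma$ be valid, let $\epsilon_1<\dots<\epsilon_n$ be any levels, and set $b:=\lceil\log_2(n+1)\rceil$.*

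*(a) There is a TCP $\Gamma'$ such that, for all $j$ and all simple $q$,*
$$\bigl|\Gamma'^{\,\epsilon_j+4b^2/M}(q)\bigr|\le\mathbb E_\omega\bigl|\Gamma_\omega^{\epsilon_j}(q)\bigr|+4b^2.$$

*(b) Let $f$ be a loss as above and $\delta:=4Lb^2/M$. There is a TCP $\Gamma'$ such that, for all $j$ and all regular distributions,*
$$\mathbb Ef\bigl(\Gamma'^{\,\epsilon_j+\delta},\upsilon\bigr)\le\mathbb Ef\bigl(\Gamma^{\epsilon_j},\upsilon\bigr)+\delta.$$
*Moreover, for each simple $q$ there is an $\omega$ with $\Gamma'^{\,\epsilon_j+\delta}(q)\subseteq\Gamma_\omega^{\epsilon_j}(q)$ for all $j$.*

*Proof.* We first extend Lemma 4 to monotone sequences. Suppose finitely many items $v$ each have a random state $\xi_v$ with finitely many values. Let $h_i(v,\xi,j)$ be non-decreasing in $j\in\{0,\dots,n\}$ and zero at $j=0$, with $\sum_ih_i(v,\xi,n)\le\Delta$. Then there are states $\xi^*_v$ of positive probability such that
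$$\Bigl|\sum_vh_i(v,\xi_v^*,j)-\sum_v\mathbb Eh_i(v,\xi_v,j)\Bigr|\le2\Delta b^2\qquad\text{for all }i,j.\tag{8}$$
To see this, apply Lemma 4 to the probabilities $\mathbb P(\xi_v=\xi)$, grouped by $v$. Use one row for each $i$ and each dyadic interval $(s2^t,(s+1)2^t]\subseteq(0,n]$ with integers $s,t\ge0$. Its entries are the increments of $h_i$ over that interval. There are $b$ possible lengths, so the column sums are at most $b\Delta$. Each $(0,j]$ is a disjoint union of at most $b$ such intervals, and (8) follows.

For (a), the items are the edges. The state of an edge is the first $j$ for which $\Gamma_\omega^{\epsilon_j}$ excludes it, or $n+1$ if there is none. For each vertex $i$ of the graph, let $h_i(v,\xi,j)$ indicate that $v$ is incident to $i$ and $\xi\le j$. Then $\Delta=2$. Put $\rho:=\xi^*$.

By (1) and (8), at most $M\epsilon_j+4b^2$ edges at any labelling have $\rho\le j$. All such edges are therefore excluded at level $\epsilon_j+4b^2/M$. By (8) again, at most $\mathbb E_\omega|\Gamma_\omega^{\epsilon_j}(q)|+4b^2$ edges at a query $q$ have $\rho>j$.

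For (b), the items are the queries. The state of $q$ is the chain $E_1\supseteq\dots\supseteq E_n$ given by $E_j:=\Gamma_\omega^{\epsilon_j}(q)$. Each labelling $y$ contributes two functions $h_i$. At the query $q(y,S)$ and for $j\ge1$, they equal $\mathbf 1\{y_S\notin E_j\}$ and $1-f(E_j,y_S)$; otherwise they vanish. Thus $\Delta=2L$, and the error in (8) is at most $M\delta$.

Let $\rho(y,S)$ be the first $j$ for which $y_S$ is outside the chosen region $E_j^*$ at $q(y,S)$, or $n+1$ if there is none. As in (a), the first function gives $\Gamma'^{\,\epsilon_j+\delta}(q)\subseteq E_j^*$. The chosen chain is produced by some $\omega$, since it has positive probability. The second function and the monotonicity of $f$ give the bound on the loss. □

**Remark.** For the zip codes discussed in [14], $K=10$ and $k=5$. With $l=1000$ and all attainable levels at once, $b=50$ and $\delta<10^{-6}$.

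## 6 Lower Bounds

*Sizes cannot be replaced by inclusion.* Let $\mathbf Y=[0,1]$, $k=1$, and $l\ge2$. The predictor that outputs $[0,y_1]$ for $\epsilon\ge1/2$ and $\mathbf Y$ otherwise is valid. An invariant region always contained in $[0,y_1]$ is contained in $[0,\min_{i\le l}y_i]$. For IID uniform labels it errs with probability at least $l/(l+1)>1/2$.

For the next three examples, let $\Gamma_0^\epsilon$ be empty if $\theta\le\epsilon$ and equal to $\mathbf Y^k$ otherwise. If the labels are IID uniform and independent of the objects, the coverage probability of any predictor equals the expected fraction of $\mathbf Y^k$ that its region occupies. For a TCP and exchangeable objects, this is at least $1-\lfloor M\epsilon\rfloor/M$.

*Theorem 1(a) extends to no other level.* For $\mathbf Y=[0,1]$, the mean volume of $\Gamma_0^\epsilon$ is $1-\epsilon$. This is less than $1-\lfloor M\epsilon\rfloor/M$ unless $\epsilon$ is attainable.

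*Theorem 2(a) is attained.* The mean size of $\Gamma_0^\epsilon$ is $L(1-\epsilon)$ at every query. Taking a random ordering of $N$ distinct objects, we see that every TCP has size at least $\lceil L(1-\epsilon)\rceil$ at some simple query.

*Theorem 2(b) needs a condition on ties.* Let $\mathbf X$ be a single point, $K=2$, $k=1$, and $\epsilon=1/4$. A TCP outputs both labels whenever each occurs at least $N/3$ times in the training sequence. For uniform labels its expected size tends to 2 as $l\to\infty$, whereas that of $\Gamma_0$ is $3/2$.

Finally, for fixed $K$ and $k$, the order $1/M$ in Theorem 2(b) is optimal.

**Proposition 2.** *Let $l\ge1$, $|\mathbf X|\ge N$, and $2\le K<\infty$, and let $\epsilon$ be attainable. There is a valid $\Gamma$ such that every TCP $\Gamma'$ has $\mathbb E|\Gamma'^\epsilon|\ge\mathbb E|\Gamma^\epsilon|+1/(2M)$ under some regular distribution.*

*Proof.* Fix $N$ distinct objects, a labelling $y^0$, and $S,S'\in\mathcal S$ with an index $s$ that occurs in $S$ but not in $S'$. Give the edges $(y^0,S)$ and $(y^0,S')$ the value $1/2$. Give all other edges values in $\{0,1\}$ so that the sum at every labelling is $M-M\epsilon$. This is possible because $1\le M-M\epsilon\le M-1$.

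At levels of at least $\epsilon$, let $\Gamma$ include an edge when $\theta$ is less than its value. At smaller levels, and for other objects, let it exclude nothing. This predictor is valid.

Let $W(y)$ and $W'(y)$ be the sums of the mean sizes of $\Gamma^\epsilon$ and $\Gamma'^\epsilon$ over the queries adjacent to $y$. A TCP excludes at most $M\epsilon$ edges at each labelling, so
$$\sum_yW'(y)\ge LK^N(M-M\epsilon)=\sum_yW(y).$$
Both $W'$ and $2W$ are integer-valued. If $y$ differs from $y^0$ exactly at $s$, it is adjacent to $q(y^0,S)$ but not to $q(y^0,S')$, so $W(y)$ is not an integer. Hence $W'\ne W$, and some $y$ has $W'(y)\ge W(y)+1/2$. Take the uniform distribution on the orderings of its observations. □

## 7 Comparisons

Universality among invariant predictors goes back to Nouretdinov et al. [10]; see also [17] and [1]. Vovk [14] extended it to several test objects.

Tibshirani, Barber, and Ramdas ([13], Theorem 3) cover non-invariant predictors by enlarging the conformal class. They rewrite a valid predictor as a permutation test with an order-dependent score, and they require invariance to obtain an ordinary symmetric score. Theorem 1 obtains a symmetric score without that requirement. The optimality results of [13] and Hoff [8] select a conformal predictor for one distribution or prior. In Corollary 1 a single TCP competes with $\Gamma$ under all exchangeable distributions.

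Vovk [16] works under the weaker hypothesis of validity for IID data and also considers non-invariant predictors. His conversions pass through e-values and lose multiplicative factors and a power of the p-value. Neither his results nor ours imply the other.

A standard way to remove dependence on a split or ordering is voting (Cherubin [3]; Solari and Djordjilović [12]; Gasparin and Ramdas [5]). The region $\{c^\epsilon>\tau\}$ has error probability at most $\epsilon/(1-\tau)$ and size at most $1/\tau$ times the average ([5], Theorems 2.4 and 2.8). For a majority vote both factors are 2. A random threshold preserves the level, but the result is then randomized ([5], Section 2.8). Theorem 1 has both factors equal to 1 and is deterministic. It does use more information than voting, since it evaluates $\Gamma$ on other data.

Several of our tools are borrowed. Averaging over orderings is Rao–Blackwellization, and eliminating randomization on atomless spaces is due to Dvoretzky, Wald, and Wolfowitz [4]. The closest predecessor of Lemma 3 is the theorem of Gutmann et al. [6], which extends work of Lorentz and Kellerer: a density with values in $[0,1]$ can be replaced by an indicator with the same marginals in finitely many directions. That theorem concerns almost every line, whereas we need every flat and measurable dependence on the objects. The graph in Section 5 is a variant of the one-inclusion graph of Haussler et al. [7], for which rounding by integral flows is standard. The dyadic decomposition in Theorem 3 is standard in discrepancy theory.

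## 8 Conclusion

Under exchangeability, neither the order of the training sequence nor randomization gives any advantage in volume over deterministic TCPs at attainable levels. For finite label spaces and distinct objects, the advantage at a given level is less than one label sequence per query. Its worst-case value in expected size lies between $1/(2M)$ and $2K^k/M$.

These are existence results. We give no efficient algorithm for the TCP of Theorem 1, and its regions need not be connected when those of $\Gamma$ are. We have not determined the best dependence on $K^k$ in Theorem 2(b), or whether the logarithmic factors and the shift of level in Theorem 3 are necessary.

## A Choosing an Ordering

The TCP of Theorem 3(b) follows $\Gamma$ on one ordering of each training sequence. For large label spaces this is impossible at any level below 1, so Theorem 1 cannot be proved in that way.

**Proposition 3.** *Let $k=1$, $l\ge2$, $|\mathbf X|\ge N$, and $|\mathbf Y|>N(l!)^N\ln(l!)$, where $\mathbf Y$ may be infinite. There is a deterministic valid $\Gamma$ with the following property. If an invariant region is, at each simple query, contained in $\Gamma^{1/l!}$ for some ordering of the training sequence, then it errs with probability 1 under some regular distribution.*

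*Proof.* Fix $N$ distinct objects and a finite set of $K>N(l!)^N\ln(l!)$ labels, and form the graph of Section 5. Assign to each edge an independent uniformly random ordering of its training observations. At levels $\epsilon\ge1/l!$, let $\Gamma$ exclude an edge exactly when the training sequence arrives in the assigned order. Let it exclude nothing else. For every assignment, $\Gamma$ is deterministic and valid.

There are $(l!)^{NK^l}$ rules choosing an ordering for each query of the graph. For a fixed rule, all $N$ edges at a labelling are excluded with probability $(l!)^{-N}$, independently over the $K^N$ labellings. The probability that some rule avoids this at every labelling is at most
$$(l!)^{NK^l}\exp\bigl(-K^N(l!)^{-N}\bigr)<1.$$
Fix an assignment for which no rule avoids it. An invariant region as in the statement determines a rule, and so it excludes all edges at some labelling. It errs with probability 1 under the uniform distribution on the orderings of that labelling's observations. □
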